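# A Short Proof of the Stability of Diffusion Adaptive Filters

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the theorem of Chen, Liu and Guo that the homogeneous error equation of the normalized diffusion least mean square (DLMS) algorithm is $L_2$-exponentially stable. The assumptions are theirs: a connected undirected graph with self-loops, symmetric stochastic weights, step sizes in $(0,1)$, and adapted regressors satisfying a joint excitation condition. The regressors need not be independent, stationary or bounded. The proof consists of one convexity inequality and one application of Hölder's inequality to a supermartingale, and it gives an explicit rate in terms of the spectral gap of the network. We also derive their tracking error bound under their moment condition, and extend the proof to excitation over time windows.

## 1. INTRODUCTION

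In a diffusion adaptive filter, each sensor of a network averages the estimates of its neighbors and corrects the result with its own measurement [1][2]. The estimation error is then propagated by a product of random matrices. These matrices are not symmetric, and they are neither independent nor stationary when the regressors come from a feedback system.

For a single sensor, Guo [3] developed a stability theory for such products under a conditional excitation condition. Chen, Liu and Guo [4] carried it over to the DLMS algorithm, under a condition that involves only the sum of the information over all sensors. Their work was continued in [5] and by Xie and Guo [6], whose cooperative condition also sums the information over a time window. Cooperative conditions have since been used for stochastic gradient, forgetting factor and compressed algorithms, see [7]-[9].

The proof in [4] has two parts. The first expands a vector in the eigenvectors of the weight matrix, estimates the resulting square and cross terms, and distinguishes two cases. The second constructs an auxiliary sequence of random contraction factors and applies two comparison lemmas from [3] to it. An eigenvector expansion also appears in later work on consensus-type algorithms, with the cross term controlled by a tuned Young inequality [7, Lemma 3.4]. We have not been able to consult the full texts of [5] and [6], and our account of them follows the abstract of [5] and the descriptions in [7][8].

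In this paper we prove the main theorem of [4] by an argument with two features. (i) One diffusion step is written as a convex combination of exact averaging and a non-expansive map. Convexity then gives the required inequality on every sample path, with no eigenvectors, cross terms or cases. (ii) The squared error itself is normalized to a supermartingale, so the auxiliary sequence is not needed. One use of Hölder's inequality replaces both comparison lemmas.

Both devices have a history. The decomposition in (i) is due to Rozenman and Vadhan [10], and Lemma 3.1 below is a block version of its use in proving the hitting property of expander walks [11, Chapter 4]. The normalization in (ii) follows the idea behind the scalar lemmas of [3]. Our contribution is the resulting proof and its explicit rate. The stability statements belong to [4] and, for time windows, to [6].

Section 2 states the algorithm and the results. Section 3 proves the main theorem. Section 4 proves two complements, which Section 3 does not use, and Section 5 concludes.

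We write $X'$ for the transpose, $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|X\|_{L_p}=(E\|X\|^p)^{1/p}$. The symbols $\otimes$, $col$ and $diag$ denote the Kronecker product, stacking and the block diagonal arrangement, and $\mathbf 1$ is the all-ones vector in $\mathbb R^N$. For symmetric matrices, $X\le Y$ means that $Y-X$ is positive semidefinite.

## 2. DLMS & MAIN RESULTS

Consider $N$ sensors on a graph $\mathcal G$ with a self-loop at every vertex. The weight matrix $A=(a_{ij})$ is nonnegative with row sums one, and $a_{ij}>0$ exactly when $j$ is a neighbor of $i$. Sensor $i$ observes

$$y_k^i=(\varphi_k^i)'\theta_k+v_k^i,\qquad k\ge1,$$

where $\theta_k\in\mathbb R^M$ is unknown and $v_k^i$ is noise. The regressors $\varphi_k^i\in\mathbb R^M$ are adapted to a filtration $\{\mathcal F_k,k\ge0\}$. With step sizes $\mu_i\in(0,1)$, the DLMS algorithm is

$$\vartheta_k^i=\sum_{j=1}^Na_{ij}\hat\theta_k^j,\qquad 
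\hat\theta_{k+1}^i=\vartheta_k^i+\mu_i\frac{\varphi_k^i}{1+\|\varphi_k^i\|^2}\big(y_k^i-(\varphi_k^i)'\vartheta_k^i\big).\tag{1}$$

Put $\mu=\min_i\mu_i$ and

$$H_k^i=\mu_i\frac{\varphi_k^i(\varphi_k^i)'}{1+\|\varphi_k^i\|^2},\qquad H_k=diag\{H_k^1,\dots,H_k^N\},\qquad \bar H_k=\frac1N\sum_{i=1}^NH_k^i,$$

$$G_k=I_N\otimes\bar H_k,\qquad P=A\otimes I_M,\qquad T_k=(I-H_k)P.$$

Note that $0\le H_k\le I$ and $0\le G_k\le I$. In the notation of [4], $H_k=D_k\Psi_k\Psi_k'$. The error $\widetilde\Theta_k=col\{\hat\theta_k^i-\theta_k\}$ satisfies

$$\widetilde\Theta_{k+1}=T_k\widetilde\Theta_k+col\Big\{\frac{\mu_i\varphi_k^iv_k^i}{1+\|\varphi_k^i\|^2}\Big\}-W_{k+1},\tag{2}$$

where $W_{k+1}=\mathbf 1\otimes(\theta_{k+1}-\theta_k)$. We write $V_k=col\{v_k^i\}$, $\Phi(k,s)=T_k\cdots T_{s+1}$ and $\Phi(s,s)=I$.

**Definition 2.1.** ([3]). The sequence $\{T_k\}$ is *$L_p$-exponentially stable* with parameter $r\in[0,1)$ if there is a constant $C$ such that $\|\Phi(k,s)\|_{L_p}\le Cr^{k-s}$ for all $k\ge s\ge0$.

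**Definition 2.2.** ([3]). A random sequence $\{\alpha_k\}$ with values in $[0,1]$ belongs to $S^o$ if, for some $K>0$ and $\lambda\in(0,1)$,

$$E\prod_{j=s+1}^k(1-\alpha_j)\le K\lambda^{k-s},\qquad k\ge s\ge0 .$$

**Condition 2.1.** The graph $\mathcal G$ is undirected and connected, and $A$ is symmetric.

**Remark 2.1.** Under this condition $A$ is doubly stochastic, and there is a number $\rho\in(0,1)$ such that

$$\|Ay\|\le\rho\|y\|\quad\text{whenever }\mathbf 1'y=0.\tag{3}$$

Indeed, $\|y\|^2-\|Ay\|^2=\sum_{i,j}a_{ij}\big(y_j-(Ay)_i\big)^2$. This vanishes only if $y$ is constant on every neighborhood, and hence constant. Compactness of the unit sphere gives (3). We fix such a $\rho$ and call $\gamma=1-\rho$ the spectral gap.

**Condition 2.2.** The sequence

$$\lambda_k=\lambda_{min}\Big\{E\Big[\frac1{2N}\sum_{i=1}^N\frac{\varphi_{k+1}^i(\varphi_{k+1}^i)'}{1+\|\varphi_{k+1}^i\|^2}\,\Big|\,\mathcal F_k\Big]\Big\}$$

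belongs to $S^o$, with constants $K$ and $\lambda$.

The main theorem is Theorem 2.1 of [4], with the constants made explicit.

**Theorem 2.1.** Suppose that Conditions 2.1 and 2.2 hold, and let $c=\gamma\mu$. Then

$$E\|\Phi(k,s)\|^2\le MN\big(K\lambda^{k-s-1}\big)^{c/(1+c)},\qquad k>s\ge0.\tag{4}$$

In particular, $\{T_k\}$ is $L_2$-exponentially stable with parameter $\lambda^{c/(2+2c)}$. It is also $L_p$-exponentially stable for every $p\ge1$.

The first complement is Theorem 2.2 of [4], whose proof is omitted there.

**Theorem 2.2.** Suppose that Conditions 2.1 and 2.2 hold and that $\|\widetilde\Theta_1\|_{L_2}<\infty$. Let $\xi_k=\|V_k\|+\|W_{k+1}\|$, and assume that for some $\beta>1$,

$$\sigma=\sup_k\|\xi_k\log^\beta(e+\xi_k)\|_{L_2}<\infty .$$

Then $\sup_k\|\widetilde\Theta_k\|_{L_2}<\infty$, and

$$\limsup_{k\to\infty}\|\widetilde\Theta_k\|_{L_2}\le C\sigma\log(e+\sigma^{-1}),$$

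where $C$ does not depend on $\sigma$ and the right side is read as $0$ when $\sigma=0$.

The second complement uses the cooperative condition of [6], in the form given in [8, Assumption 4.2]. For $h=1$ it is Condition 2.2.

**Condition 2.3.** For some integer $h\ge1$, the following sequence belongs to $S^o$:

$$\lambda_k^{(h)}=\lambda_{min}\Big\{E\Big[\frac1{N(1+h)}\sum_{i=1}^N\sum_{j=kh+1}^{(k+1)h}\frac{\varphi_j^i(\varphi_j^i)'}{1+\|\varphi_j^i\|^2}\,\Big|\,\mathcal F_{kh}\Big]\Big\}.$$

**Theorem 2.3.** Under Conditions 2.1 and 2.3, $\{T_k\}$ is $L_p$-exponentially stable for every $p\ge1$. Moreover, Theorem 2.2 holds with Condition 2.3 in place of Condition 2.2.

## 3. PROOF OF THEOREM 2.1

We need two lemmas. The first says that each step dissipates energy as if every sensor held the averaged information $\bar H_k$, up to the factor $\gamma$.

**Lemma 3.1.** Under Condition 2.1, for every $x\in\mathbb R^{MN}$,

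$$\|T_kx\|^2\le\|x\|^2-\gamma\,x'G_kx.\tag{5}$$

In particular, $\|T_k\|\le1$.

**Proof** Write $x=col\{x^1,\dots,x^N\}=u+w$, where $u=\mathbf 1\otimes\bar x$ and $\bar x=\frac1N\sum_ix^i$. The blocks of $w$ sum to zero, and so do those of $Pw$. Hence both vectors are orthogonal to $u$. Also $Pu=u$, and $\|Pw\|\le\rho\|w\|$ by (3) applied to each of the $M$ coordinates. Therefore

$$Px=\gamma u+\rho z,\qquad\text{where } z=u+\rho^{-1}Pw\ \text{ satisfies }\ \|z\|\le\|x\|.$$

Since $0\le H_k\le I$, the form $q(y)=y'(I-H_k)y$ is convex, and $\|(I-H_k)y\|^2\le q(y)\le\|y\|^2$. Thus

$$\|T_kx\|^2\le q(Px)\le\gamma q(u)+\rho\|x\|^2 .$$

The form of $I_M-\bar H_k$ is also convex, so

$$q(u)=N\bar x'(I_M-\bar H_k)\bar x\le\sum_{i=1}^N(x^i)'(I_M-\bar H_k)x^i=\|x\|^2-x'G_kx .$$

As $\gamma+\rho=1$, the last two displays give (5). □

**Lemma 3.2.** Let $\eta_k\in[0,1]$ and $\alpha_k\in[0,1)$, $k\ge s$, be adapted to a filtration $\{\mathcal F_k\}$, and let $c>0$. If $E[\eta_{k+1}|\mathcal F_k]\le(1-\alpha_k)^c\eta_k$ for all $k\ge s$, then

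$$E\eta_k\le(EQ_k)^{c/(1+c)},\qquad\text{where } Q_k=\prod_{j=s}^{k-1}(1-\alpha_j).$$

**Proof** Since $Q_{k+1}$ is $\mathcal F_k$-measurable, $\eta_kQ_k^{-c}$ is a nonnegative supermartingale starting from $\eta_s\le1$. So $E[\eta_kQ_k^{-c}]\le1$. By $\eta_k\le1$ and Hölder's inequality,

$$E\eta_k\le E\eta_k^{\frac1{1+c}}=E\Big[(\eta_kQ_k^{-c})^{\frac1{1+c}}\,Q_k^{\frac c{1+c}}\Big]\le(EQ_k)^{\frac c{1+c}}.\qquad\square$$

**Proof of Theorem 2.1:**

For $\alpha\in[0,1)$ and $c>0$, the inequality $e^t\ge1+t$ gives

$$(1-\alpha)^c\ge1+c\log(1-\alpha)\ge1-\frac{c\,\alpha}{1-\alpha}.\tag{6}$$

Fix $s\ge0$ and a deterministic unit vector $x$, and put $\eta_k=\|\Phi(k,s)x\|^2$. The vector $\Phi(k,s)x$ is $\mathcal F_k$-measurable, and $\eta_k\le1$ by Lemma 3.1. By the definition of $\lambda_k$, we have $0\le\lambda_k\le\frac12$ and $E[G_{k+1}|\mathcal F_k]\ge2\mu\lambda_kI$. Hence (5) and (6) yield

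$$E[\eta_{k+1}|\mathcal F_k]\le(1-2c\lambda_k)\eta_k\le(1-\lambda_k)^c\eta_k .$$

Lemma 3.2 and Condition 2.2 now give $E\eta_k\le(K\lambda^{k-s-1})^{c/(1+c)}$ for $k>s$. Summing over the $MN$ coordinate vectors $x$ proves (4), because the Frobenius norm dominates the operator norm.

Finally, $\|\Phi\|^p\le\|\Phi\|^2$ for $p\ge2$ and $\|\Phi\|_{L_p}\le\|\Phi\|_{L_2}$ for $1\le p\le2$, which gives the last assertion. □

**Remark 3.1.** The proof of Lemma 3.1 shows that $P(I-H_k)P\le I-\gamma G_k$ for arbitrary symmetric blocks between $0$ and $I_M$. This implies Lemma 3.5 of [4], with constant $\gamma$.

It also repairs a step in the proof given there. Inequalities (25) and (26) of [4] bound the cross term $u'H_kPw$ by a multiple of $\|w\|^2$, although this term is linear in $w$. For example, take $M=1$, $N=2$, blocks $1$ and $0$, and a matrix $A$ with second eigenvalue $\tau\ne0$. For $u=x_1(1,1)'/\sqrt2$ and $w=x_2(1,-1)'/\sqrt2$, the cross term is $\tau x_1x_2/2$, which is not $O(x_2^2)$.

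## 4. PROOFS OF THEOREMS 2.2 AND 2.3

The first proof is a truncation argument for a bound of the type established in [3, Theorem 4.2].

**Proof of Theorem 2.2:**

We use only that $\|T_k\|\le1$ and that $\|\Phi(k,s)\|_{L_2}\le C_0r^{2(k-s)}$ for some $C_0>0$ and $r\in(0,1)$. By (2),

$$\|\widetilde\Theta_{k+1}\|\le\|\Phi(k,0)\|\,\|\widetilde\Theta_1\|+\sum_{s=1}^k\|\Phi(k,s)\|\,\xi_s .$$

The first term is at most $\|\widetilde\Theta_1\|$ and tends to zero in probability, so it tends to zero in $L_2$. If $\sigma=0$, the sum vanishes and we are done.

Suppose that $\sigma>0$, and put $n=k-s$. The $s$-th summand has $L_2$ norm at most $\sigma$. Splitting according to whether $\xi_s\le r^{-n}$ shows that this norm is also at most

$$C_0r^n+\sigma\log^{-\beta}(e+r^{-n}).$$

Let $m=\lceil\log(e+\sigma^{-1})/\log(1/r)\rceil$, so that $r^m\le\sigma$. Use the first bound for $n<m$ and the second for $n\ge m$. Then, uniformly in $k$, the sum has $L_2$ norm at most

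$$m\sigma+\frac{C_0\sigma}{1-r}+\sigma\sum_{n\ge0}\log^{-\beta}(e+r^{-n}).$$

The series converges because $\beta>1$, and both assertions follow. □

The second proof uses the classical observation in LMS theory that a trajectory which loses little energy also moves little.

**Proof of Theorem 2.3:**

We first show that, for every vector $y$,

$$\|y-T_jy\|^2\le\frac5\gamma\big(\|y\|^2-\|T_jy\|^2\big).\tag{7}$$

Write $y=u+w$ as in Lemma 3.1, and define $a,b\ge0$ by $a^2=\|y\|^2-\|Py\|^2$ and $b^2=\|Py\|^2-\|T_jy\|^2$. Then $a^2\ge(1-\rho^2)\|w\|^2\ge\gamma\|w\|^2$, so $\|y-Py\|\le2\|w\|\le2a/\sqrt\gamma$. Since $2H_j-H_j^2\ge H_j^2$, we also have $\|Py-T_jy\|=\|H_jPy\|\le b$. The triangle and Cauchy–Schwarz inequalities give (7).

Now fix $k$ and a vector $x_0$. For $1\le j\le h$, let $x_j=T_{kh+j}x_{j-1}$ and $d_j=\|x_{j-1}\|^2-\|x_j\|^2$. By (5), (7) and $G_{kh+j}\le I$,

$$\|G_{kh+j}^{1/2}x_0\|\le\|G_{kh+j}^{1/2}x_{j-1}\|+\sum_{l<j}\|x_l-x_{l-1}\|\le\sum_{l\le j}\sqrt{\frac{5d_l}\gamma}\le\Big(\frac{5h}\gamma\big(\|x_0\|^2-\|x_h\|^2\big)\Big)^{1/2}.$$

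Squaring and summing over $j$, we obtain

$$\|x_h\|^2\le\|x_0\|^2-\frac\gamma{5h^2}\,x_0'\Big(\sum_{j=1}^hG_{kh+j}\Big)x_0.\tag{8}$$

For a deterministic unit vector $x$ and $k\ge s$, put $\eta_k=\|\Phi(kh,sh)x\|^2$, and let $c_h=\gamma\mu/(5h^2)$. We have $\lambda_k^{(h)}\le h/(1+h)$ and $E[\sum_{j=1}^hG_{kh+j}|\mathcal F_{kh}]\ge\mu(1+h)\lambda_k^{(h)}I$. So (8), with $x_0=\Phi(kh,sh)x$, and (6) give

$$E[\eta_{k+1}|\mathcal F_{kh}]\le\big(1-c_h(1+h)\lambda_k^{(h)}\big)\eta_k\le\big(1-\lambda_k^{(h)}\big)^{c_h}\eta_k .$$

Apply Lemma 3.2 with the filtration $\{\mathcal F_{kh}\}$ and sum over the coordinate vectors. By Condition 2.3, $E\|\Phi(kh,sh)\|^2$ decays exponentially in $k-s$, uniformly in $s$.

Any product of $n$ consecutive matrices $T_j$ contains at least $n/h-2$ consecutive full windows, and its remaining factors have norm at most one. This proves $L_2$-exponential stability. The $L_p$ statement follows as in Section 3, and the proof of Theorem 2.2 applies unchanged. □

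## 5. CONCLUDING REMARKS

We have derived the stability theorem of [4] from a pathwise convexity inequality and a scalar supermartingale estimate. The network enters only through double stochasticity and (3), so the proofs also cover nonsymmetric doubly stochastic weights satisfying (3). We do not claim that the exponent in (4) is optimal. It is natural to ask whether an equally short argument covers weights that are only row stochastic, or switching graphs that are connected only jointly over time.
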